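# Linear TreeShap from One Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley values are a standard way to explain a prediction of a decision tree. Linear TreeShap computes them from an identity with one term for each edge of the tree. Its original proof relies on a scale invariance property of a weighted coefficient sum. Later derivations use an integral and reach a variant of the identity. This paper proves the original identity with neither tool. Both sides are the same expectation over one random order of the features, and that expectation never has to be evaluated.

## 1 Introduction

A deep decision tree is hard to read, so its predictions are often explained by giving each feature a Shapley value [1]. TreeShap [2] computes these values in polynomial time. For a tree with $L$ leaves and depth $D$, Karczmarz et al. [3] and Yu, Xu, Bifet and Read [4] lowered the cost to $O(LD)$. The algorithm of [4], Linear TreeShap, rests on one theorem, which writes the Shapley value as a sum of polynomial quotients over the edges. TreeGrad-Shap [5], Quadrature-TreeSHAP [6] and QuadraSHAP [7] have since derived related algorithms from Owen's integral formula [8].

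We give a short, self-contained proof of that theorem. Its only lemma is a count of orderings, which identifies the coefficient weights of every degree with probabilities of a single random set. Consequently, no identity is needed to convert one degree into another.

### 1.1 Contrast with previous proofs

Table 1 compares the derivations known to us.

| Derivation | Value of one leaf | Unequal degrees | From leaves to edges | Result |
|---|---|---|---|---|
| Yu et al. [4] | shrink the Shapley sum to the path features, compare coefficients | scale invariance | telescope, interchange a double sum, recombine | the theorem |
| Li et al. [5, §2.2], after [3] | quoted from [4] | quoted from [4] | group leaves by the last split on the feature | a regrouped variant |
| Integral proofs [5, 6, 7] | Beta integral or Owen's formula, then factor the integrand | absorbed by the integral | group or telescope | an integral variant |
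| This paper | one count of orderings | the same count | telescope along one path | the theorem |

*Table 1: Steps used by each derivation.*

The original proof needs two facts about the Shapley weights. One is scale invariance [4, Proposition 2.1]. The other is the passage from all features to the features of a path, inside [4, Lemma 2.2]. The arXiv text asserts both without proof. Neither is a step of our argument.

The integral proofs are the shortest earlier ones we know. They divide pointwise, whereas the theorem takes a polynomial quotient and discards a remainder. The two formulas therefore differ edge by edge (Section 3). To reach the theorem that way, one must also express the coefficient weights as integrals and account for the remainders. We need neither the integral nor this translation.

Several ideas below are borrowed:

- Random orders go back to Shapley [1]. Restricting an order to a subset is the standard way to see that null players can be deleted.
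- The product form of a leaf and the telescoping come from [4].
- Padding a path with dummy features appears in [3]. Li, Yu and Low [5, §5] observe that a factor $y+1$ adds a null player, and use this to generalize scale invariance.

The last item is the closest to our argument. Our contribution is to combine these ideas so that the theorem follows directly from the definitions.

## 2 Methodology

### 2.1 Notation & Background

Fix a set $M$ of $m$ features, an instance $x$, and a rooted full binary decision tree with at least one split. Each leaf $v$ has a real value $\mathcal V_v$. Each edge $e$ points away from the root and has:

- a head $h(e)$;
- a label, which is the feature tested at its tail;
- a weight $w_e>0$, the fraction of the training data at its tail that follows $e$;
- an indicator $s_e$, equal to $1$ if $x$ satisfies the condition on $e$ and to $0$ otherwise.

Let $E_i$ be the set of edges labeled $i$. For a node $u$, let $L(u)$ be the set of leaves in its subtree, $P_u$ the set of edges from the root to $u$, and $F_u$ the set of labels on $P_u$. Put $P_{i,u}=P_u\cap E_i$. Labels may repeat along a path.

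The prediction $f_S$ with active set $S\subseteq M$ follows $x$ at splits on features in $S$, and averages with the weights $w_e$ at all other splits. So a leaf contributes its value times one factor for each edge on its path. That factor is $s_e$ if the label is in $S$, and $w_e$ if it is not. Collecting the factors by label gives

$$
f_S=\sum_{v\text{ leaf}}R^v_\emptyset\prod_{j\in S}q_{j,v},
\qquad\text{where}\quad
R^v_\emptyset=\mathcal V_v\prod_{e\in P_v}w_e,
\quad
q_{j,u}=\prod_{e\in P_{j,u}}\frac{s_e}{w_e}.
\tag{1}
$$

In particular, $q_{j,u}=1$ for $j\notin F_u$. The Shapley value of feature $i$ is

$$
\phi(f,i)=\sum_{S\subseteq M\setminus\{i\}}\frac{|S|!\,(m-1-|S|)!}{m!}\,\bigl(f_{S\cup\{i\}}-f_S\bigr).
\tag{2}
$$

For $e\in E_i$, put $p_e=q_{i,h(e)}$. Let $e^\uparrow$ be the nearest edge labeled $i$ strictly above $e$. If there is none, write $e^\uparrow=\bot$ and $p_\bot=1$. For polynomials $a$ and $b$, the quotient in division with remainder is written $\lfloor a/b\rfloor$.

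### 2.2 The function $\psi$ and a random order

**Definition 2.1** ([4]). The function $\psi_d$ is the linear map on polynomials in $y$ of degree at most $d$ given by

$$
\psi_d(y^k)=\frac{1}{(d+1)\binom dk}=\frac{k!\,(d-k)!}{(d+1)!}.
$$

Fix a feature $i$. Order $M$ uniformly at random, and let $A$ be the set of features that come before $i$.

**Lemma 2.1.** *If $i\in J\subseteq M$ and $S\subseteq J\setminus\{i\}$, then*

$$
\Pr[A\cap J=S]=\frac{|S|!\,(|J|-1-|S|)!}{|J|!}=\psi_{|J|-1}\bigl(y^{|J|-1-|S|}\bigr).
$$

*Proof.* By symmetry, the $|J|!$ possible induced orders of $J$ are equally likely. Those with $A\cap J=S$ list $S$ in any order, then $i$, then the rest of $J$ in any order. $\square$

With $J=M$, the lemma turns (2) into

$$
\phi(f,i)=\mathbb E\bigl[f_{A\cup\{i\}}-f_A\bigr].
\tag{3}
$$

### 2.3 Summary polynomials and the main theorem

Give each node $u$ an integer $d_u\le m$. We require that these integers never increase from parent to child, and that $d_v\ge|F_v|$ at every leaf $v$. Write $d_e=d_{h(e)}$.

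**Definition 2.2.** The *summary polynomial* of a node $u$ is

$$
G_u=\sum_{v\in L(u)}R^v_\emptyset\,(y+1)^{d_u-|F_v|}\prod_{j\in F_v}(y+q_{j,v}).
\tag{4}
$$

The smallest choice, $d_u=\max_{v\in L(u)}|F_v|$, gives exactly the polynomials written $\bigoplus_{v\in L(u)}G_v$ in [4]. That paper calls $d_u$ the degree of $G_u$ and leaves the subscript of $\psi$ implicit. We display the subscript, because the nominal degree $d_u$ must be kept when leading coefficients cancel (Section 3).

The next statement is Theorem 2.4 of [4], extended to every allowed choice of the $d_u$.

**Theorem 2.2 (Main).** *For every feature $i$,*

$$
\phi(f,i)=\sum_{e\in E_i}\left[
(p_e-1)\,\psi_{d_e-1}\!\left(\left\lfloor\frac{G_{h(e)}}{y+p_e}\right\rfloor\right)
-(p_{e^\uparrow}-1)\,\psi_{d_{e^\uparrow}-1}\!\left(\left\lfloor\frac{G_{h(e)}\,(y+1)^{d_{e^\uparrow}-d_e}}{y+p_{e^\uparrow}}\right\rfloor\right)
\right],
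$$

*where the subtracted term is $0$ if $e^\uparrow=\bot$.*

*Proof.* Both sides are linear in the leaf values, because $\psi_d$ and the quotient by a fixed polynomial are linear maps. So assume that one leaf $v$ has $R^v_\emptyset=1$ and all other leaves have value $0$. Write $q_j=q_{j,v}$. Then $f_S=\prod_{j\in S}q_j$, and $G_{h(e)}=0$ unless $e\in P_v$. If $i\notin F_v$, both sides vanish, so let $i\in F_v$.

For $e\in P_{i,v}$ with $e^\uparrow\ne\bot$, equation (4) gives $G_{h(e)}(y+1)^{d_{e^\uparrow}-d_e}=G_{h(e^\uparrow)}$. Hence the term subtracted at $e$ cancels the term added at $e^\uparrow$. Only the term added at the last edge $e^*$ of $P_{i,v}$ survives, and $p_{e^*}=q_i$.

Since $|F_v|\le d_{e^*}\le m$, we can choose $J$ with $F_v\subseteq J\subseteq M$ and $|J|=d_{e^*}$. As $q_j=1$ outside $F_v$, we have $G_{h(e^*)}=\prod_{j\in J}(y+q_j)$ and $f_{A\cap J}=f_A$. Divide this product by $y+q_i$ and expand. By Lemma 2.1 and (3), the surviving term is

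$$
\begin{aligned}
(q_i-1)\,\psi_{|J|-1}\Bigl(\sum_{S\subseteq J\setminus\{i\}}f_S\,y^{|J|-1-|S|}\Bigr)
&=(q_i-1)\,\mathbb E[f_{A\cap J}]\\
&=(q_i-1)\,\mathbb E[f_A]\\
&=\mathbb E\bigl[f_{A\cup\{i\}}-f_A\bigr]=\phi(f,i).\qquad\square
\end{aligned}
$$

### 2.4 The algorithm and its complexity

For completeness, we also recover the time and space bounds of [4]. Take $d_u=d:=\min(D,m)$ at every node, so that the extra power of $y+1$ in the theorem disappears. Store polynomials by their coefficients. A common degree and coefficient vectors were already used in [3], and they make the interpolation step of [4] unnecessary.

Write $\lambda(p,G)=(p-1)\,\psi_{d-1}(\lfloor G/(y+p)\rfloor)$. Set $Q[j]=1$ and $\Phi[j]=0$ for every feature $j$, and call the following procedure at the root with $C=(y+1)^d$.

```
Visit(u, C):
    if u is a leaf: return V_u · C
    i ← feature tested at u;  a ← Q[i];  G ← 0
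    for each edge e leaving u:
        b ← a · s_e / w_e;  Q[i] ← b
        H ← Visit(h(e), w_e · (y + b) · C / (y + a))
        Φ[i] ← Φ[i] + λ(b, H) − λ(a, H)
        G ← G + H
    Q[i] ← a
    return G
```

**Corollary 2.3.** *The procedure ends with $\Phi[i]=\phi(f,i)$ for all $i$. It uses $O(LD+m)$ arithmetic operations and $O(D^2+m)$ working space.*

*Proof.* We claim that on entry to a node $u$ we have $Q[j]=q_{j,u}$ for all $j$, and

$$
C=\Bigl(\prod_{e\in P_u}w_e\Bigr)(y+1)^{d-|F_u|}\prod_{j\in F_u}(y+q_{j,u}).
$$

This holds at the root. Suppose it holds at a node $u$ that tests $i$. If $i\in F_u$, then $y+a$ is the factor belonging to $i$. Otherwise $a=1$ and $|F_u|<d$, so $y+a$ is one of the factors $y+1$. In both cases the division is exact. Replacing this factor by $y+b$ and multiplying by $w_e$ gives the required $C$ at $h(e)$. The claim about $Q$ persists because every call restores $Q$.

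By (4), the call at $u$ therefore returns $G_u$. At each edge, $a=p_{e^\uparrow}$ and $b=p_e$, so the updates to $\Phi$ are the terms of Theorem 2.2.

Addition, evaluation of $\psi_{d-1}$, and multiplication or division by a linear polynomial each cost $O(d)$. Each of the $2L-2$ edges needs a constant number of these. Initializing the arrays and the binomial coefficients costs $O(m+d)$. The stack has at most $D+1$ frames, each of size $O(d)$. $\square$

If every feature occurs in the tree, as assumed in [4], then $m<L$ and the time is $O(LD)$. These bounds concern exact arithmetic. For numerical stability, see [5, 6].

**Remark.** The integral proofs evaluate the expectation that we leave alone. Generate the order from independent uniform arrival times in $[0,1]$, and condition on the arrival time $t$ of feature $i$. For the single leaf in the proof of Theorem 2.2, this gives

$$
\mathbb E[f_A]=\int_0^1\prod_{j\ne i}(1-t+tq_j)\,dt,
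$$

which is the integral used in [5, 6, 7]. This further step is useful for quadrature, but the theorem does not need it.

## 3 Example

We check the identity on a tree with a repeated feature, unequal degrees and nonzero remainders. There are two features, and all weights are $1/2$. The instance follows the path $r,u,u',v_4$, where $r,u,u'$ test features $1,1,2$. The other children of $r,u,u'$ are the leaves $v_1,v_2,v_3$. The values of $v_1,\dots,v_4$ are $2,4,8,16$.

Directly, $f_\emptyset=5$, $f_{\{1\}}=12$, $f_{\{2\}}=6$ and $f_{\{1,2\}}=16$, so $\phi(f,1)=17/2$. With the smallest degrees,

$$
G_{v_1}=G_{v_2}=y,\qquad G_{u'}=(y+4)(3y+4),\qquad G_u=4y^2+17y+16.
$$

The terms of the theorem, listed in Table 2, also total $17/2$.

| Edge into | $p_e$ | $p_{e^\uparrow}$ | Added | Subtracted |
|---|---|---|---|---|
| $v_1$ | $0$ | $1$ | $-1$ | $0$ |
| $u$ | $2$ | $1$ | $\psi_1(4y+9)=13/2$ | $0$ |
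| $v_2$ | $0$ | $2$ | $-1$ | $\psi_1(y-1)=0$ |
| $u'$ | $4$ | $2$ | $3\psi_1(3y+4)=21/2$ | $\psi_1(3y+10)=13/2$ |

*Table 2: Edge terms for feature 1.*

The edge formula of [6], integrated exactly, assigns to the edge into $u$ the value

$$
\int_0^1\frac{3t^2+9t+4}{1+t}\,dt=\frac{15}{2}-2\ln2
$$

instead of $13/2$. So the two formulas share their total but not their terms.

Finally, change the leaf values to $0,0,-8,8$. Then $G_u=G_{u'}=2(y+4)$, although $d_u=d_{u'}=2$. The theorem gives the correct value $\phi(f,1)=3$. Using actual degrees would replace $\psi_1$ by $\psi_0$ and give $6$. The degrees in [4] must therefore be read as in Section 2.3.
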